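# The Sample Complexity of Adaptive Data Analysis for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample that is reused to answer adaptively chosen questions can be overfitted. The known lower bounds that apply to every answering mechanism use specially constructed distributions and queries, which leaves open whether adaptivity is costly in ordinary statistical models. We show that it is. Any mechanism needs $\Omega(\sqrt k/\varepsilon)$ samples to estimate, within $\varepsilon$, the means of $k$ adaptively chosen linear statistics of a Gaussian vector with unknown covariance. The same holds for the test errors of linear classifiers on two Gaussian classes, and of linear predictors in Gaussian regression. For means, we determine the sample complexity up to a factor $O(\log^3 k)$. If the covariance is known within a factor $\kappa$, it is $1/\varepsilon^2+\min\{\sqrt k/\varepsilon,\ \sqrt\kappa/\varepsilon^2\}$. The price of a long adaptive analysis is therefore the square root of the condition number.

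## 1 Introduction

Data analysis usually proceeds in rounds. An analyst evaluates a statistic or a model, looks at the result, and decides what to evaluate next on the same sample. When $k$ such queries are fixed in advance, $O(\log k/\varepsilon^2)$ samples suffice to answer all of them within $\varepsilon$. When later queries depend on earlier answers, this guarantee is lost.

For arbitrary bounded queries, the loss is exponential. Noise addition answers $k$ adaptive queries with $\tilde O(\sqrt k/\varepsilon^2)$ samples [Dwork et al., 2015a; Bassily et al., 2016], and every mechanism needs $\Omega(\sqrt k/\varepsilon)$ [Hardt and Ullman, 2014; Steinke and Ullman, 2015]. In the hard instances, however, the data points are secret keys and the queries are encrypted codewords.

Russo and Zou [2015] and Wang et al. [2016] studied a more familiar model, in which the queried statistics are jointly Gaussian with bounded variance. There, noise addition has squared error $O(\sqrt k/n)$ with $n$ samples. The matching lower bound covers only mechanisms that add noise to the empirical answer. To our knowledge, the best rate over all mechanisms was unknown in this model, and no lower bound polynomial in $k$ was available.

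In this paper, we determine that rate for linear statistics of Gaussian data, in the setting of Section 2. Section 3 constructs an analyst that defeats every mechanism within $O(n^2\varepsilon^2)$ queries. It uses a covariance matrix with two distinct eigenvalues and condition number $O(n^2\varepsilon^4)$, and it also applies to test errors of linear models. Section 4 gives a mechanism showing that, for means, neither quantity can be improved beyond logarithmic factors. Together, these results give the sample complexity
$$
\tilde\Theta\left(\frac1{\varepsilon^2}+\min\left\{\frac{\sqrt k}{\varepsilon},\ \frac{\sqrt\kappa}{\varepsilon^2}\right\}\right),
$$
where $\kappa$ bounds the condition number.

### 1.1 Related Work

Wang et al. [2016] prove a minimax squared error of order $\sqrt k/n$ for Gaussian queries. Their mechanisms release the empirical value plus noise whose distribution is declared before the query is chosen. Our lower bound has no such restriction, and our mechanism is not of this form. Feldman and Steinke [2017] obtain variance-scaled accuracy for general distributions, with a sample size that grows as $\sqrt k$.

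For bounded queries, Lyu and Talwar [2024] sharpen the lower bounds on finite domains. Gribelyuk et al. [2026] address whether $\tilde O(\sqrt k/\varepsilon+1/\varepsilon^2)$ samples suffice in general. We claim no novelty for this rate as an upper bound, and include a direct Gaussian proof to keep our characterization self-contained. Our contributions are the Gaussian lower bound and the dependence on $\kappa$ in both directions.

The nearest relatives of our attack are those on linear sketches. Hardt and Woodruff [2013] use adaptive queries to approach the kernel of a sketching matrix. Ahmadian et al. [2025] give a quadratic attack that accumulates Gaussian noise vectors according to the errors of the answers. In both, the responder sees only a sketch of the query. Our mechanisms see the query itself and the whole sample, so the query must be disguised, and the condition number limits how well this can be done.

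We also borrow several standard ideas. The correlation estimate in Lemma 3 is a Gaussian fingerprinting lemma, in the style of Dwork et al. [2015c]. Hardt and Ullman [2014] first treat mechanisms that see only query values on the sample, and then remove this restriction. We do the same, using a random rotation as in optimization lower bounds [Woodworth and Srebro, 2016]. Our mechanism draws on the reusable holdout [Dwork et al., 2015b], mistake-driven query answering [Hardt and Rothblum, 2010], and the exponential mechanism [McSherry and Talwar, 2007].

## 2 Problem Definition

The sample consists of $n$ independent pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, where, given $y_i$,
$$
x_i\sim N(y_i\theta,\Sigma),\qquad I\preceq\Sigma\preceq\kappa I .
$$
Both $\theta$ and $\Sigma$ are unknown. Any known approximation of $\Sigma$ within a factor $\kappa$ can be brought to this form by a change of coordinates. We allow $\kappa=\infty$, meaning no upper bound. We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and $X$ for the matrix with rows $x_i$.

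A *query* is a vector $v$ with $\|v\|_\Sigma\le1$. Table 1 lists the settings we consider.

| Setting | Law of $y$ | Correct answer to $v$ |
|---|---|---|
| Means | $y=1$ | $\langle v,\theta\rangle$ |
| Classification | uniform on $\{-1,1\}$ | $\Pr(y\langle v,x\rangle\le0)$ |
| Regression | $N(0,1)$ | $\mathbb E(y-\langle v,x\rangle)^2$ |

*Table 1: Three Gaussian settings. The second is the model of linear discriminant analysis. The third is a well-specified linear regression with Gaussian design.*

An *analyst* knows $(\theta,\Sigma)$ but not the sample. It submits queries $v_1,\dots,v_k$, each of which may depend on the earlier answers. A *mechanism* knows the sample and the parameters $d,k,\varepsilon,\kappa$, and returns an answer $a_t$ after seeing $v_t$. It may be randomized, keep state, and use unlimited computation. An answer is *wrong* if it differs from the correct one by more than $\varepsilon$.

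**Definition 1 (Sample complexity).** Let $n^*(k,\varepsilon,\kappa)$ be the least $n$ with the following property. In the setting of means and in every dimension, some mechanism with $n$ samples gives no wrong answer with probability at least $2/3$, for every $(\theta,\Sigma)$ and every analyst.

Both of our constructions use the density $\varpi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Extended by zero, it is continuously differentiable, and its Fisher information is $\int(\varpi')^2/\varpi=\pi^2$.

## 3 An Attack with Linear Queries

Suppose the analyst finds a vector $b$ with $\langle b,\theta\rangle=1$ and $Xb\approx0$. Adding a multiple of $b$ to a query then changes the correct answer, but hardly changes the values of the query on the sample.

The analyst can find such a vector because the errors of accurate answers are correlated with the noise in the sample. As a rough estimate, each answer lets it reduce $\|Xb\|^2$ by about $1/(n\varepsilon^2)$. The initial value is about $n$, so accurate answers cannot continue beyond about $n^2\varepsilon^2$ queries.

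**Theorem 1.** *There is a universal constant $C$ such that, for all $\varepsilon\le1/150$ and $n\ge1/\varepsilon^2$, there are*
$$
k\le Cn^2\varepsilon^2,\qquad \kappa\le Cn^2\varepsilon^4,\qquad d\le Cn^6
$$
*with the following property. In each setting of Table 1, and for every mechanism with $n$ samples, some $(\theta,\Sigma)$ and some analyst cause a wrong answer with probability at least $4/5$. There are also an instance and an analyst for which the expected number of wrong answers is at least $k/250$.*

The rest of this section proves the theorem.

### 3.1 The Analyst

Set
$$
s=15\varepsilon,\quad k=\lceil4\cdot10^4s^2n^2\rceil,\quad \kappa=1000s^2k,\quad \lambda=\frac1\kappa,\quad \eta=\frac1{800s^2n}.
$$
Since $s\le1/10$ and $s^2n\ge1$, we have
$$
8\lambda\le\eta\le\tfrac12,\qquad k\eta^2s^2\le0.063. \tag{1}
$$

Let $d=2k+1+D$, where $D=n+3+2\cdot10^6n^2k^2$. Choose mutually orthogonal vectors $e_0,\dots,e_k,f_1,\dots,f_k$ with $\|e_j\|^2=\lambda$ and $\|f_j\|=1$. Let $\Sigma$ have eigenvalue $1$ on the span of the $f_j$ and eigenvalue $\kappa$ on its orthogonal complement, and let $\theta=\kappa e_0$. The chosen vectors are orthonormal for $\|\cdot\|_\Sigma$, and $\langle e_0,\theta\rangle=1$.

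Algorithm 1 describes the analyst. For a given $b_t$, put $\beta_t=\|b_t\|_\Sigma^2$. In the three settings, respectively, let $\psi_t(\mu)$ be
$$
\frac\mu2,\qquad \Phi\left(\frac{-\mu}{\sqrt{1+\beta_t\mu^2}}\right),\qquad \left(1-\frac\mu2\right)^2+\frac{1+\beta_t\mu^2}4,
$$
where $\Phi$ is the standard normal distribution function.

> **Algorithm 1: The analyst**
>
> Set $b_1=e_0$. For $t=1,\dots,k$:
>
> 1. Draw $\mu_t$ so that $\mu_t/s$ has density $\varpi$.
> 2. Put $\delta=\mu_t^2\|b_t\|^2/(1-\lambda)$, $A=\sqrt{1/2-\delta}$ and $B=\sqrt{1/2+\delta}$.
> 3. Put $q_t=\mu_tb_t+Af_t+Be_t$. Submit $v_t=q_t/2$ and receive $a_t$.
> 4. Let $\hat\mu_t$ minimize $|\psi_t(\mu)-a_t|$ over $\mu\in[-s,s]$.
> 5. Solve $P+Q=\eta(\hat\mu_t-\mu_t)$ and $\lambda P+Q=\mu_t\|b_t\|^2$ for $P$ and $Q$.
> 6. Set $b_{t+1}=b_t-(P/B)e_t-(Q/A)f_t$.

The first equation in step 5 shrinks $Xb_t$. The second, together with step 2, keeps the Euclidean geometry of the queries from revealing $\mu_t$.

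**Lemma 2.** *Whatever the answers are, Algorithm 1 is well defined and the following hold.*

1. *In every round, $(P/B)^2+(Q/A)^2\le100\eta^2s^2$.*
2. *The vectors $q_t$ are mutually orthogonal, and $\|q_t\|^2=(1+\lambda)/2$.*
3. *Each $v_t$ is a valid query. If $a_t$ is not wrong, then $|\hat\mu_t-\mu_t|\le s/5$.*

*Proof.* We show by induction that $\|b_t\|^2\le8\lambda$. Under this hypothesis, $\delta\le2s^2\eta\le1/4$, so $A^2\ge1/4$ and $B^2\ge1/2$. Write $\alpha=\eta(\hat\mu_t-\mu_t)$, so that $|\alpha|\le2\eta s$. By (1),
$$
|P|=\frac{\big|\alpha-\mu_t\|b_t\|^2\big|}{1-\lambda}\le6\eta s,\qquad
|Q|=\frac{\big|\mu_t\|b_t\|^2-\lambda\alpha\big|}{1-\lambda}\le18\lambda s .
$$
Hence $(P/B)^2\le72\eta^2s^2$ and $(Q/A)^2\le1296\lambda^2s^2\le21\eta^2s^2$, which gives the first claim. Each update uses new orthogonal directions, so
$$
\|b_{t+1}\|^2\le\lambda\,(1+72k\eta^2s^2+1296k\lambda s^2)\le8\lambda .
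$$
This completes the induction. In the same way, $\beta_t\le1+100k\eta^2s^2\le8$.

Next, $\|q_t\|^2=\mu_t^2\|b_t\|^2+A^2+\lambda B^2=(1+\lambda)/2$, and
$$
\langle b_{t+1},q_t\rangle=\mu_t\|b_t\|^2-\lambda P-Q=0 .
$$
Later rounds add only directions orthogonal to $q_t$. Thus all later vectors $b_{t'}$ and $q_{t'}$ are orthogonal to $q_t$, which gives the second claim.

Finally, $\langle b_t,\theta\rangle=1$, so $\langle q_t,\theta\rangle=\mu_t$. Also $\|q_t\|_\Sigma^2=1+\beta_t\mu_t^2\le2$. Therefore $v_t$ is a valid query, and its correct answer is $\psi_t(\mu_t)$. As $\beta_t\le8$ and $s\le1/10$, differentiation shows that $|\psi_t'|\ge1/3$ on $[-s,s]$ in all three settings. Projecting $a_t$ onto the interval $\psi_t([-s,s])$ does not increase its error. So an answer that is not wrong gives $|\hat\mu_t-\mu_t|\le3\varepsilon=s/5$. ∎

### 3.2 Mechanisms That See Only Query Values

Call a mechanism *restricted* if it sees only the labels and, in round $t$, the vector $Xq_t\in\mathbb R^n$.

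**Lemma 3.** *Against Algorithm 1, a restricted mechanism gives no wrong answer with probability at most $0.17$. Its expected number of wrong answers is at least $k/200$.*

*Proof.* Let $z_t=Xb_t$. Since $z_1$ is the label vector plus standard Gaussian noise, $\mathbb E\|z_1\|^2=2n$.

Fix a round $t$ and condition on the past. This consists of the mechanism's coins, the labels, $z_1$, and $(\mu_j,Xe_j,Xf_j)$ for $1\le j<t$. It determines $b_t$ and $z_t$. Define
$$
g=A\,Xf_t+B\,Xe_t,\qquad g'=B\,Xf_t-A\,Xe_t .
$$
Since $A^2+B^2=1$, these are independent $N(0,I_n)$ vectors, independent of $\mu_t$. The mechanism sees $Xq_t=\mu_tz_t+g$. Substituting $Xf_t=Ag+Bg'$ and $Xe_t=Bg-Ag'$ into step 6 gives
$$
z_{t+1}-z_t=-\eta(\hat\mu_t-\mu_t)\,g+(PA/B-QB/A)\,g' . \tag{2}
$$
The vector $g'$ is independent of its coefficient, so the last term has mean zero.

Let $p_t$ be the conditional probability that $a_t$ is wrong. By Lemma 2, $\mathbb E(\hat\mu_t-\mu_t)^2\le s^2(1/25+4p_t)$. Put $F(\mu)=\mathbb E[\hat\mu_t\mid\mu_t=\mu]$. The estimate $\hat\mu_t$ is a bounded function of $\mu_tz_t+g$, so differentiating the Gaussian density gives
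$$
F'(\mu)=\mathbb E[(\hat\mu_t-\mu)\langle g,z_t\rangle\mid\mu_t=\mu].
$$
The density $w$ of $\mu_t$ vanishes at $\pm s$ and has Fisher information $\pi^2/s^2$. Integration by parts and the Cauchy–Schwarz inequality yield
$$
\mathbb EF'(\mu_t)=1-\int(F(\mu)-\mu)\,w'(\mu)\,d\mu\ \ge\ 1-\pi\sqrt{1/25+4p_t}\ \ge\ \tfrac14-20p_t ,
$$
where the last step uses $\sqrt x\le(1+x)/2$.

By step 6 and the first claim of Lemma 2, $\mathbb E\|z_{t+1}-z_t\|^2\le100\eta^2s^2\cdot2n=\eta/4$. Combining this with (2), we get
$$
\mathbb E\big[\|z_{t+1}\|^2\mid\text{past}\big]\le\|z_t\|^2-\eta\left(\tfrac14-40p_t\right).
$$
Now sum up to a stopping time $\tau\le k$. Since squared norms are nonnegative,
$$
\tfrac14\,\mathbb E\tau-40\,\mathbb E\,\#\{t\le\tau:a_t\text{ is wrong}\}\le\frac{2n}\eta=1600s^2n^2\le\frac k{25}.
$$
Let $\tau$ be the time of the first wrong answer, or $k$ if there is none. Then the probability of no wrong answer is at most $4/25+160/k\le0.17$. Taking $\tau=k$ instead gives the second statement. ∎

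### 3.3 Arbitrary Mechanisms

A random rotation hides everything except inner products. The inner products between queries are fixed by Lemma 2. The next lemma shows that the $D$ unused dimensions mask the inner products between data points.

Let $W=GG^\top$, where $G$ is a standard Gaussian $n\times D$ matrix. We use two facts about this Wishart matrix [Muirhead, 1982]. Its density on positive definite matrices is proportional to $\det(W)^{(D-n-1)/2}e^{-\operatorname{tr}W/2}$. For a fixed unit vector $u$, the variable $1/(u^\top W^{-1}u)$ is $\chi^2_{D-n+1}$.

**Lemma 4.** *For every fixed $M\succeq0$, the total variation distance between $W+M$ and $W$ is at most $\operatorname{tr}M/\sqrt{8(D-n-3)}$.*

*Proof.* Put $r=D-n-1$ and $T=\operatorname{tr}(W^{-1}M)$. Diagonalizing $M$ and using the inverse moments of the $\chi^2$ law gives
$$
\mathbb ET=\frac{\operatorname{tr}M}r,\qquad \mathbb ET^2\le\frac{(\operatorname{tr}M)^2}{r(r-2)} .
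$$
Also $\log\det(I+W^{-1}M)\ge\log(1+T)\ge T-T^2/2$. Hence
$$
\mathrm{KL}(W+M\,\|\,W)=\frac{\operatorname{tr}M}2-\frac r2\,\mathbb E\log\det(I+W^{-1}M)\le\frac{(\operatorname{tr}M)^2}{4(r-2)} .
$$
The claim follows from Pinsker's inequality. ∎

*Proof of Theorem 1.* Draw a uniformly random orthogonal matrix $O$. Use the instance $(O\theta,O\Sigma O^\top)$, with data points $Ox_i$ and queries $Ov_t$. The correct answers do not change.

We first simulate the view of an arbitrary mechanism from the labels, $XX^\top$, and the vectors $Xq_t$. Reveal $O$ on one vector at a time, first on $x_1,\dots,x_n$ and then on $q_1,q_2,\dots$. Condition on the unrotated sample, all other coins, and the images revealed so far. The next vector $w$ is then determined, and $O$ is uniform among the orthogonal maps that agree with those images.

Thus $Ow$ is the sum of two parts. One is the image of the projection of $w$ onto the span of the earlier vectors. The other is uniformly oriented in the orthogonal complement of the earlier images. The first part, and the length of the second, can be computed from the earlier images, $\|w\|$, and the inner products of $w$ with the earlier vectors. By Lemma 2, these inner products and norms are all determined by $XX^\top$ and the vectors $Xq_t$ seen so far. So the simulation is exact and proceeds online.

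Next, let $X_0$ hold the coordinates of the data in an orthonormal basis of the span of the $e_j$ and $f_j$. Every query lies in this span. Moreover,
$$
XX^\top/\kappa=M+W,\qquad M=X_0X_0^\top/\kappa,
$$
where $W$ is independent of $X_0$ and the labels. We have $\mathbb E\operatorname{tr}M=n(2+k+\lambda k)\le4nk$.

Give the simulator $\kappa W$ in place of $XX^\top$, and let it answer arbitrarily if its inputs become inconsistent. By Lemma 4 and the choice of $D$, the law of the interaction changes by at most $1/1000$ in total variation. The simulator can draw $W$ itself, so it is now a restricted mechanism.

By Lemma 3, the original mechanism gives a wrong answer with probability at least $0.83-0.001$. Its expected number of wrong answers is at least $k/200-k/1000=k/250$. Both bounds hold on average over $O$, so each holds for some fixed $O$. The stated bounds on $k$, $\kappa$ and $d$ follow from their definitions. ∎

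## 4 Layered Holdouts

We now turn to the upper bound, in the setting of means. The mechanism splits the sample into $O(\log k)$ batches. Batch $0$ provides a first answer. For each $l\ge1$, an incremental learner predicts how batch $l$ would correct batch $l-1$. Batch $l$ is selected with a weight that decays geometrically in $l$, unless it disagrees strongly with the predictions. We will show that the number of selections falls geometrically with the level. A further level that knew the true mean would then almost never be selected, and this forces the answers to be accurate.

Let $L=\lceil\log_2(150k)\rceil$, $\rho=\varepsilon/(5L)$ and $\Lambda=70L$. Take $L$ disjoint batches of size $m$, and let $Y_0,\dots,Y_{L-1}$ be their means divided by $\rho$. Then
$$
\xi_l=Y_l-\theta/\rho\sim N(0,\nu\Sigma),\qquad \nu=\frac1{m\rho^2}.
$$
Below, "noise" always means a fresh draw from $\varpi$.

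> **Algorithm 2: Layered holdouts**
>
> Set $u_1=\dots=u_{L-1}=0$. On each query $v$:
>
> 1. Set $c=\langle Y_0,v\rangle+\text{noise}$. For each $l\ge1$, set $h_l=\mathrm{Predict}(u_l,v)$ and $j_l=0$.
> 2. Put $R_0=0$ and $R_l=\langle Y_l,v\rangle-c-\sum_{i=1}^l(h_i+j_i)$ for $l\ge1$.
> 3. Draw $(l,\sigma)\in\{0,\dots,L-1\}\times\{-1,1\}$ with probability $p_{l,\sigma}\propto\exp(\sigma R_l-5l)$.
> 4. If $l\ge1$, add $\sigma$ to $j_l$ and return to step 2.
> 5. Add $j_lv$ to $u_l$ for each $l\ge1$, and answer $\rho\big(c+\sum_{l\ge1}(h_l+j_l)\big)$.
>
> After $1000k$ draws in total, give up and answer arbitrarily.

We use two predictors.

- **Predictor A** is $\mathrm{Predict}(u,v)=\langle u,v\rangle$, with $m=\lceil2\sqrt\kappa/\rho^2\rceil$.
- **Predictor B** uses $m=\lceil10/\rho^2+20\sqrt{\Lambda k}/\rho\rceil$ and $2m$ further samples. Their differences in disjoint pairs, divided by $\sqrt2$, form a matrix $Z$ with $m$ independent $N(0,\Sigma)$ rows. With $\gamma=24\nu^2$, it predicts $\gamma\langle Zu,Zv\rangle/m+\text{noise}$ if $u\ne0$, and $0$ if $u=0$.

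### 4.1 Accuracy of Layered Holdouts

Fix the analyst's coins. We analyze an *ideal run*, which has an additional level $L$ with $Y_L=\theta/\rho$, so that $\xi_L=0$. Its *transcript* lists the values $c$ and $h_l$ and the draws. The transcript determines the queries.

We may stop the ideal run early, by any rule that depends on the transcript alone. Let $j_{lt}$ be the last value of $j_l$ in query $t$, counting an unfinished query as well, and let $h_{lt}$ be the corresponding prediction. At the stopping time, define
$$
u_l=\sum_tj_{lt}v_t,\qquad H_l=\sum_tj_{lt}h_{lt},\qquad V_l=\sum_tj_{lt}^2 .
$$
For $l\ge1$, let $N_l$ be the number of draws at level $l$, and let $n_l=\mathbb EN_l$. Set $n_0=10k$.

Our main tool is Gaussian integration by parts. Let $G$ be one of $Y_0,\dots,Y_{L-1},Z$, and let $\Gamma$ be its covariance. Let $S$ be the gradient, with respect to $G$, of the log-likelihood of the transcript given the data. For every bounded function $U$ of the transcript,
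$$
\mathbb E\langle G-\mathbb EG,U\rangle=\mathbb E\langle\Gamma S,U\rangle. \tag{3}
$$
Indeed, the likelihood of a fixed transcript is a finite product of bounded $C^1$ functions of $G$ whose gradients grow at most linearly. We integrate by parts in $G$ and then integrate over transcripts. Given the data, the contributions of successive entries to $S$ are martingale differences, and $S$ is square-integrable. In particular, their second moments add.

**Lemma 5.** *For $1\le l\le L$,*
$$
\tfrac{13}4\,n_l+\mathbb E\left[H_l+\tfrac12V_l-2\nu^2\|u_l\|_\Sigma^2\right]\le\tfrac23\,n_{l-1}.
$$

*Proof.* Let $r_l=R_l-R_{l-1}$, and let $\Delta_l$ be the sum of $\sigma r_l$ over the draws at level $l$. Here $r_l$ is evaluated just before the draw. We bound $\mathbb E\Delta_l$ from both sides.

At every draw, $p_{l,\sigma}=e^{\sigma r_l-5}p_{l-1,\sigma}$. The inequality $xe^x\ge5e^x-e^4$ gives $p_{l,\sigma}\,\sigma r_l\ge5p_{l,\sigma}-p_{l-1,\sigma}/e$. Summing over signs and draws,
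$$
\mathbb E\Delta_l\ge5n_l-n_{l-1}/e. \tag{4}
$$

On the other hand, $r_l=\langle\xi_l-\xi_{l-1},v\rangle-h_l-j_l$, except that for $l=1$ the noise in $c$ is also subtracted. That noise has absolute value at most one. Since $2\sigma j=(j+\sigma)^2-j^2-1$, summation gives
$$
\Delta_l\le\langle\xi_l-\xi_{l-1},u_l\rangle-H_l-\tfrac12V_l+\tfrac32N_l. \tag{5}
$$

To bound the first term, apply (3) to $Y_i$, and call the gradient $S_i$. For $1\le i<L$, a draw $(l',\sigma)$ contributes
$$
\big(\sigma\,\mathbb 1\{l'=i\}-p_{i,1}+p_{i,-1}\big)\,v
$$
to $S_i$. The conditional second moment of this term in $\|\cdot\|_\Sigma$ is at most $p_{i,1}+p_{i,-1}$, so $\mathbb E\|S_i\|_\Sigma^2\le n_i$. The vector $Y_0$ enters the likelihood only through the values $c$, so $\mathbb E\|S_0\|_\Sigma^2\le\pi^2k\le n_0$. Therefore
$$
|\mathbb E\langle\xi_i,u_l\rangle|=\nu\,|\mathbb E\,u_l^\top\Sigma S_i|\le\nu^2\,\mathbb E\|u_l\|_\Sigma^2+n_i/4 .
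$$
The resulting bound also holds for $i=L$, since $\xi_L=0$. Use it for $i=l$ and $i=l-1$ in (5), and compare with (4). The lemma follows because $1/e+1/4\le2/3$. ∎

**Theorem 6.** *With probability at least $2/3$, Algorithm 2 gives no wrong answer. With Predictor A it uses $O(\sqrt\kappa\,L^3/\varepsilon^2)$ samples. With Predictor B it uses $O(L^3/\varepsilon^2+L^{5/2}\sqrt k/\varepsilon)$ samples.*

*Proof.* The sample sizes follow from the choices of $m$. Put $k_l=10k\cdot2^{-l}$, so that $n_0=k_0$ and $1/30<k_L\le1/15$. We first show that $n_l\le k_l$ for both predictors.

*Predictor A.* We do not stop early. Since $\|v_t\|\le\|v_t\|_\Sigma\le1$,
$$
H_l=\tfrac12\Big(\|u_l\|^2-\sum_tj_{lt}^2\|v_t\|^2\Big)\ge\frac{\|u_l\|_\Sigma^2}{2\kappa}-\tfrac12V_l .
$$
As $\nu^2\le1/(4\kappa)$, the expectation in Lemma 5 is nonnegative. Hence $n_l\le n_{l-1}/2$.

*Predictor B.* This predictor is invariant under linear changes of coordinates, so we may analyze it with $\Sigma=I$. Let $\Psi_l=\gamma\|u_l\|^2+V_l$. Stop the ideal run as soon as $\Psi_l\ge\Lambda k_l$ for some $l$. We have $\gamma\le1/4$, so one draw increases $\sqrt{\Psi_l}$ by at most $\sqrt2\le\sqrt{\Lambda k_l}$. Thus $\Psi_l\le4\Lambda k_l$ throughout.

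Let $S$ be the gradient in (3) for $G=Z$, and put $\iota=\mathbb E\|S\|_F^2/m$. Let $M\succeq0$ be a function of the transcript with $\operatorname{tr}M\le q$ for a constant $q$, and write $T(M)=\operatorname{tr}(ZMZ^\top)/m$. The integration by parts behind (3), applied to $ZM$, gives
$$
\mathbb ET(M)=\mathbb E\operatorname{tr}M+\mathbb E\langle ZM,S\rangle/m .
$$
The last term has absolute value at most $\sqrt{q\iota\,\mathbb ET(M)}\le(\mathbb ET(M)+q\iota)/2$. Hence
$$
\tfrac13\big(2\,\mathbb E\operatorname{tr}M-q\iota\big)\le\mathbb ET(M)\le2\,\mathbb E\operatorname{tr}M+q\iota. \tag{6}
$$

We use (6) to bound $\iota$ itself. The gradient of $\gamma\langle Zu,Zv\rangle/m$ with respect to $Z$ is $\gamma(Zuv^\top+Zvu^\top)/m$. Let $M$ be the sum of $\|v\|^2uu^\top+\|u\|^2vv^\top$ over all calls to the predictor. These calls precede the stop, so $\operatorname{tr}M\le2k\sum_{l\ge1}\Lambda k_l/\gamma\le20\Lambda k^2/\gamma$. Therefore
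$$
\iota\le\frac{2\pi^2\gamma^2}{m^2}\,\mathbb ET(M)\le\frac{400\gamma\Lambda k^2}{m^2}(2+\iota)\le\frac{2+\iota}{12\Lambda},
$$
where the last step uses $m\rho\ge20\sqrt{\Lambda k}$. It follows that $\iota\le1/(4\Lambda)$.

Since the noise in each prediction has absolute value at most one,
$$
H_l\ge\tfrac12T\big(\gamma u_lu_l^\top\big)-\tfrac\gamma2\,T\Big(\sum_tj_{lt}^2v_tv_t^\top\Big)-N_l .
$$
Apply (6) to both matrices with $q=4\Lambda k_l$, so that $q\iota\le k_l$. This gives
$$
\mathbb EH_l\ge\tfrac\gamma3\,\mathbb E\|u_l\|^2-\gamma\,\mathbb EV_l-n_l-\tfrac13k_l .
$$
With $2\nu^2=\gamma/12$ and $\gamma\le1/4$, Lemma 5 becomes
$$
\tfrac94\,n_l+\tfrac14\,\mathbb E\Psi_l\le\tfrac23\,n_{l-1}+\tfrac13k_l .
$$
By induction, $n_l\le k_l$ and $\mathbb E\Psi_l\le7k_l$. By Markov's inequality, the run stops early with probability at most $7L/\Lambda=1/10$.

*Accuracy.* An ideal answer has error $\rho|R_L|$, evaluated at the draw of level $0$ that ends the query. It is wrong only if $|R_L|>5L$. In that case $p_{L,\sigma}\ge p_{0,1}=p_{0,-1}$ for $\sigma=\operatorname{sign}R_L$. Summing over draws, the expected number of wrong ideal answers is at most $2n_L$.

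Until level $L$ is first drawn, $u_L$, $h_L$ and $j_L$ are zero. Conditioned on avoiding level $L$, an ideal draw has the same law as a real one. We can therefore couple the two runs to agree until level $L$ is drawn, which has probability at most $n_L$.

Finally, the expected number of ideal draws is at most $k+\sum_{l\ge1}k_l\le11k$. The limit of $1000k$ draws is thus reached with probability at most $0.011$. The total failure probability is at most $3k_L+0.1+0.011<1/3$. ∎

Theorems 1 and 6 together determine the sample complexity.

**Corollary 7.** *There are universal constants $c,C>0$ such that, for all $k\ge1$, $\kappa\in[1,\infty]$ and $\varepsilon\le1/150$,*
$$
c\ \le\ \frac{n^*(k,\varepsilon,\kappa)}{1/\varepsilon^2+\min\{\sqrt k/\varepsilon,\ \sqrt\kappa/\varepsilon^2\}}\ \le\ C\log^3(2k).
$$

*Proof.* For the upper bound, use the better of the two predictors.

For the lower bound, a single accurate answer distinguishes $N(2\varepsilon,1)$ from $N(-2\varepsilon,1)$. Pinsker's inequality then gives $n^*\ge1/(36\varepsilon^2)$. A mechanism may ignore extra samples, so we can apply Theorem 1 with $n=36n^*$. It shows that $k=O(n^2\varepsilon^2)$ or $\kappa=O(n^2\varepsilon^4)$, which is the remaining bound. ∎

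### 4.2 Memory and Running Time

With Predictor A, the mechanism stores $O(L)$ vectors in $\mathbb R^d$ and can discard the sample after computing the batch means. Each query costs $O(Ld)$ arithmetic operations, and each of the at most $1000k$ draws costs $O(L)$. Predictor B also stores $Z$ and the vectors $Zu_l$, and spends $O(m(d+L))$ further operations per query.

## 5 Conclusion

We showed that the $\Omega(\sqrt k/\varepsilon)$ barrier of adaptive data analysis already holds for Gaussian data and linear queries. It applies to every mechanism, and to the test errors of linear classifiers and predictors as well as to means. For means, we determined the sample complexity in $k$, $\varepsilon$ and $\kappa$ up to a factor $O(\log^3k)$. It grows as $\sqrt k$ until $k$ reaches about $\kappa/\varepsilon^2$, and at most polylogarithmically after that.

Some questions remain. Our attack uses dimension $O(n^6)$, which we have not optimized, and its analyst knows the distribution, as is standard in this model. The upper bound in terms of $\kappa$ is proved only for means. The exact power of $\log k$ is also open.
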